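# On the Smallest Maxbias of Regression GM-Estimates with Estimated Leverage Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

GM-estimates of regression downweight high leverage points, and the classical ones have a maxbias that grows with the number $p$ of regressors. We show that this is caused by the way leverage is measured. The errors are assumed symmetric and strictly unimodal.

Suppose first that the contamination fraction $\epsilon<1/2$, the error law up to scale, and the law of the clean regressors are given. The last need not be elliptical, but must give no mass to hyperplanes through the origin. We construct weighted $L_1$-estimates, with weights that do not use the responses, whose maxbias is arbitrarily close to the lower bound for all regression equivariant estimates. For normal regressors with unknown covariance, we construct an affine equivariant GM-estimate with maxbias $O(\epsilon)$ uniformly in $p$.

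The usual measures of leverage behave in the opposite way. For normal regressors and $p\to\infty$, no admissible use of residuals and Mahalanobis distances from a well conditioned equivariant scatter matrix improves on the best least quantile estimate. The same lower bound holds for continuous i.i.d. regressors with mean zero and finite variance, and for two broad classes of fixed leverage scores.

*Keywords:* Robust regression, Maxbias curve, Minimax bias, GM-estimates, Leverage, Non-elliptical regressors.

## 1 Introduction

Consider the linear model

$$y=\theta_0'x+\sigma u,\qquad x\in\mathbb R^p,$$

where $x\sim G_0$ and $u\sim F_0$ are independent, and let $H_0$ be the law of $(x,y)$. The data come from a distribution in

$$\mathcal V_\epsilon=\{(1-\epsilon)H_0+\epsilon\tilde H:\ \tilde H\text{ arbitrary}\},\qquad 0<\epsilon<1/2 .$$

We always write $G$ for the $x$-marginal of $H$. The maxbias of a functional $T$ is

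$$B_T(\epsilon)=\sup_{H\in\mathcal V_\epsilon}\|T(H)-\theta_0\|/\sigma .$$

For regression and scale equivariant functionals it suffices to take $\theta_0=0$ and $\sigma=1$, and we do so throughout. In Section 2 the norm is arbitrary. Afterwards $\|\theta\|^2=E_{G_0}(\theta'x)^2$. The Euclidean norm is $|\cdot|$, and $Z$ is a standard normal variable.

Classical bias theory treats two families of estimates. The first uses only the residuals. Yohai and Zamar (1993) showed that a least quantile estimate is minimax among residual admissible estimates. At the normal model its maxbias is free of $p$, but has order $\sqrt\epsilon$. Berrendero and Zamar (1995, 2001) gave a general formula for the maxbias in this family, valid for non-elliptical regressors.

The second family, the GM-estimates, also uses the leverage of $x$. Martin, Yohai and Zamar (1989) found its minimax member for elliptical regressors with known covariance. At the normal model its maxbias has order $\sqrt p\,\epsilon$ for small $\epsilon$, and its breakdown point tends to zero as $p$ grows; see also Maronna, Bustos and Yohai (1979). He and Simpson (1993) proved a dimension-dependent bound for all locally linear estimates, and a smaller bound valid for every estimate. The projection estimates of Maronna and Yohai (1993) come within a factor of about two of the latter. Adrover and Ruiz (2025) review later work. Berrendero and Zamar (1995, Section 5) left open the maxbias of GM-estimates when the regressors are not spherical or their covariance is estimated.

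We ask how small the maxbias can be in that setting. One might expect that estimating the leverage can only add bias. We show instead that suitably estimated weights make a convex GM-estimate minimax among all regression equivariant estimates, up to an arbitrarily small tolerance, when $G_0$, $F_0$ and $\epsilon$ are given.

Several earlier procedures choose weights from the observed regressors.

- Ellis and Morgenthaler (1992) and Giloni, Sengupta and Simonoff (2006) study weights that raise the breakdown point of $L_1$ regression against outlying responses.
- Closest to our work, Pensia, Jog and Loh (2020) filter the regressors and then apply a classical estimate. For standard normal regressors, and in a stronger contamination model, they obtain error $O(\epsilon\sqrt{\log(1/\epsilon)})$.
- Data-driven quadratic outlier scores, similar to those of Section 3, are used for mean estimation by Dong, Hopkins and Li (2019).

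The rate $O(\epsilon)$ is obtained by other means in Gao (2020) and Diakonikolas *et al.* (2023). These works do not identify the best constant, or the best bias at a fixed $\epsilon$. Several of them provide fast algorithms, which we do not.

Section 2 contains the main result. Section 3 deals with Mahalanobis weights and affine equivariance. Section 4 shows that the usual measures of leverage bring no gain in high dimension. Section 5 lists open questions, and the proofs are in the appendix.

## 2 Main result

We consider GM-estimates with the sign score,

$$T(H)\in\arg\min_\theta L(\theta),\qquad L(\theta)=E_H\,w(x;G)\,\big(|y-\theta'x|-|y|\big). \tag{1}$$

The weight $w\ge0$ depends on $H$ only through $G$. For $H\in\mathcal V_\epsilon$ we require that $w(x;G)|x|$ be bounded in $x$, and that $E_Gw|\theta'x|>0$ for $\theta\ne0$. Then $L$ is finite, convex and coercive. Taking the centroid of its set of minimizers makes $T$ regression and scale equivariant. Our bounds hold for every minimizer.

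**Assumption 1** *$F_0$ has an even, bounded density $f_0$ which is strictly decreasing on $[0,\infty)$, and $P_{G_0}(\theta'x=0)=0$ for every $\theta\neq0$.*

This assumption is in force throughout. No moments are required. Define

$$m(\theta)=E_{G_0}F_0(|\theta'x|),\qquad \Gamma_\alpha=\{\theta:\ 2(1-\alpha)\,m(\theta)=1\},\qquad B^*(\alpha)=\max_{\theta\in\Gamma_\alpha}\|\theta\|$$

for $0<\alpha<1/2$. The function $m$ is continuous and increases strictly from $1/2$ to $1$ along every ray. By Dini's theorem the convergence to $1$ is uniform over directions. Hence $\Gamma_\alpha$ is compact and meets each ray once. The number $B^*(\epsilon)$ is the two-point lower bound of He and Simpson (1993) for this model.

We now define the weights. Fix $\alpha\in(\epsilon,1/2)$ and choose $\lambda>0$ so small that

$$\sup_{\theta\in\Gamma_\alpha}E_{G_0}\frac{\lambda|x|}{|\theta'x|+\lambda|x|}\le\frac{\alpha-\epsilon}4 . \tag{2}$$

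This is possible, again by Dini's theorem. For a probability measure $\mu$ on $\Gamma_\alpha$, let

$$w_\mu(x)=\Big(\int|\theta'x|\,d\mu(\theta)+\lambda|x|\Big)^{-1},\qquad w_\mu(0)=0 .$$

Thus leverage is measured by a norm that depends on $\mu$. For any weight $w$, put

$$\Delta(w,\theta)=E_G\,w(x)|\theta'x|-2(1-\epsilon)\,E_{G_0}\,w(x)|\theta'x|\,F_0(|\theta'x|). \tag{3}$$

Let $\mu(G)$ minimize $\max_{\theta\in\Gamma_\alpha}\Delta(w_\mu,\theta)$. Let $T_{\epsilon,\alpha}$ be the estimate (1) with weight $w_{\mu(G)}$.

**Theorem 1** *Under Assumption 1, for every $p$, every $0<\epsilon<\alpha<1/2$ and every norm,*

$$B_{T_{\epsilon,\alpha}}(\epsilon)\le B^*(\alpha).$$

*Consequently*

$$\lim_{\alpha\downarrow\epsilon}B_{T_{\epsilon,\alpha}}(\epsilon)=B^*(\epsilon)=\inf_T B_T(\epsilon),$$

*where the infimum is over all regression equivariant functionals.*

The definition of $\mu(G)$ applies unchanged to empirical distributions, and the guarantee carries over to samples.

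**Corollary 1** *Let $p$ be fixed and let $(x_i,y_i)$, $i\ge1$, be independent with law $H_0$. With probability one, the following holds for all large $n$. Whatever $k\le n\epsilon/(1-\epsilon)$ points are added to the first $n$ observations, the estimate $T_{\epsilon,\alpha}$ computed from the $n+k$ points has norm at most $B^*(\alpha)$.*

REMARK 1. For standard normal regressors and errors, $2m(\theta)-1=(2/\pi)\arctan|\theta|$. With the Euclidean norm,

$$B^*(\epsilon)=\tan\frac{\pi\epsilon}{2(1-\epsilon)}$$

in every dimension. For any $G_0$ satisfying Assumption 1, Theorem 1 gives GM-estimates whose breakdown point at $H_0$ is arbitrarily close to $1/2$.

REMARK 2. If $\mu$ is concentrated at one point $\theta$ and $\lambda=0$, minimizing $L$ along the line through $\theta$ gives the median of the slopes $y/\theta'x$. This is the best protection in that direction. A general $\mu$ shares the protection among directions. The proof shows that for every $G$ some choice of $\mu$ protects all directions at once, before the responses are seen.

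## 3 GM-estimates based on an estimated scatter matrix

In this section the regressors are normal and leverage has its classical form, a Mahalanobis distance.

### 3.1 KNOWN COVARIANCE

**Proposition 1** *Let $G_0=N(0,I)$ and $F_0=\Phi$, and let $t>0$ satisfy $2t/\pi-t^3>\epsilon/(1-\epsilon)$. For every $p$ there is a positive definite matrix $V(G)$ such that the estimate (1) with $w(x;G)=(x'V(G)^{-1}x)^{-1/2}$ has $B_T(\epsilon)\le t$.*

These estimates therefore reach $B^*(\epsilon)+O(\epsilon^3)$, uniformly in $p$. With $V=I$, the same formula defines the minimax GM-estimate of Martin *et al.* (1989). Replacing the true covariance by a suitable estimated matrix thus divides the bias, for small $\epsilon$, by a factor of order $\sqrt p$.

### 3.2 UNKNOWN COVARIANCE

Now let $G_0=N(0,\Sigma)$ with $\Sigma$ unknown. Write $AG$ for the law of $Ax$ when $x\sim G$. We call the weights *affine invariant* if $w(Ax;AG)=w(x;G)$ for all nonsingular $A$. Then (1) is affine equivariant and its maxbias does not depend on $\Sigma$.

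**Theorem 2** *There are absolute constants $C,\epsilon_0>0$ and, for each $p$, an affine equivariant scatter functional $V$ with $V(N(0,\Sigma))=\Sigma$, such that the following holds for normal regressors. The estimate (1) with*

$$w(x;G)=\big(1+x'V(G)^{-1}x/p\big)^{-1/2}$$

*satisfies $B_T(\epsilon)\le F_0^{-1}(1/2+C\epsilon)$ for all $\epsilon\le\epsilon_0$ and all $F_0$ as in Assumption 1.*

This estimate does not depend on $\epsilon$, $F_0$, $\sigma$ or $\Sigma$. Its maxbias is $O(\epsilon)$ and its breakdown point at the normal design is at least $\epsilon_0$, in every dimension. However, affine invariant weights cannot reach $B^*$ when $p$ is large.

**Theorem 3** *Let the regressors be normal, and for each $p$ let $T_p$ be of the form (1) with affine invariant weights. Then $\liminf_{p\to\infty}B_{T_p}(\epsilon)\ge B_A(\epsilon)$, where*

$$B_A(\epsilon)=\sup\big\{t>0:\ 2(1-\epsilon)^2\,E\,|Z|F_0(t|Z|)<E|Z|\big\}.$$

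*In particular $B_A(\epsilon)=\infty$ for $\epsilon\ge1-1/\sqrt2$.*

For normal errors and $\epsilon<1-1/\sqrt2$, the value $t=B_A(\epsilon)$ solves $(1-\epsilon)^2(1+t/\sqrt{1+t^2})=1$. Hence $B_A(\epsilon)\sim2\epsilon$ as $\epsilon\to0$, whereas $B^*(\epsilon)\sim\pi\epsilon/2$.

## 4 Maxbias of leverage admissible estimates

We now keep a conventional measure of leverage and allow a very general criterion. A *leverage score* is a measurable map $\ell(x)$ into a Euclidean space, possibly depending on $H$. We say that $\theta$ *dominates* $\beta$ under $H$ if, with probability one,

$$P_H(|y-\theta'x|\le c\mid\ell)>P_H(|y-\beta'x|\le c\mid\ell)\quad\text{for all }c>0 .$$

A functional $T$ is *$\ell$-admissible* if $T(H)$ is not dominated whenever the law of $y$ given $x$ under $H$ is absolutely continuous.

This extends the definition of Yohai and Zamar (1993). The class contains the residual admissible estimates, also when they are computed after reweighting the data by a function of $\ell$. It contains every minimizer of a finite criterion

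$$E_H\big[\rho(\ell,|y-\theta'x|/S)-\rho(\ell,|y|/S)\big],$$

where $S=S(H)>0$ and $\rho(\ell,\cdot)$ is nondecreasing and, with positive probability, nonconstant. So Mallows and Schweppe estimates are included, with monotone or redescending scores.

**Assumption 2** *One of the following holds as $p\to\infty$.*

*(a) $G_0=N(0,I)$ and $\ell(x)=x'V(H)^{-1}x$, where $V$ is an orthogonally equivariant positive definite functional whose condition number is $o(\sqrt p)$ uniformly on $\mathcal V_\epsilon$.*

*(b) The coordinates of $x$ are i.i.d. from a fixed continuous law with mean 0 and variance 1. The score $\ell$ does not depend on $H$, and either it is a symmetric function of the coordinates or it takes $e^{o(p)}$ values.*

Define

$$d(c,s)=P(|u|\le c)-P(|u-s|\le c),\qquad \tau(t)=\max_{c>0}E\,d(c,tZ).$$

The function $\tau$ increases continuously and strictly from 0 to 1. Put $B_R(\epsilon)=\tau^{-1}\big(\epsilon/(1-\epsilon)\big)$.

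**Theorem 4** *Fix $F_0$ and $\epsilon<1/2$. Under Assumptions 1 and 2, every sequence $T_p$ of $\ell$-admissible functionals satisfies*

$$\liminf_{p\to\infty}B_{T_p}(\epsilon)\ge B_R(\epsilon).$$

*For normal regressors the bound is sharp: a least quantile estimate, which ignores $\ell$, has maxbias at most $B_R(\epsilon)$ for every $p$.*

The last statement is due to Martin *et al.* (1989). Table 1 compares the three bounds.

| $\epsilon$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| $B^*$: estimated weights, known design | 0.08 | 0.18 | 0.28 | 0.41 |
| $B_A$: lower bound for affine invariant weights, $p\to\infty$ | 0.11 | 0.24 | 0.42 | 0.68 |
| $B_R$: conventional leverage, $p\to\infty$ | 0.49 | 0.77 | 1.04 | 1.37 |

Table 1: The three bounds for normal regressors and errors.

REMARK 3. For normal errors $B_R(\epsilon)$ has order $\sqrt\epsilon$. So for small fixed $\epsilon$, the worst condition number of the matrix in Theorem 2 cannot be $o(\sqrt p)$. A scatter matrix that gives a GM-estimate such a small bias must itself be badly biased under some contaminations.

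REMARK 4. In their Table 1, Berrendero and Zamar (1995) found that Student and chi-square regressors did not give a smaller maxbias than normal ones. Theorem 4 gives a high-dimensional counterpart: under Assumption 2(b), no design has a smaller limiting minimax bias in this class than the normal design.

## 5 Further remarks

We have determined the smallest maxbias in two classes of leverage weighted estimates. We have not given a closed formula for each member of these classes.

The estimate of Theorem 1 is tuned to $G_0$, $F_0$ and $\epsilon$. We do not know whether a single weight rule is optimal for all $\epsilon$. Given the weights, the sample estimate is a linear program. The weights themselves solve a non-convex problem, and we make no claim about its computational cost or about the continuity of its solution.

The constants of Theorem 2 have not been optimized. It is open whether affine invariant weights can attain $B_A$. Finally, Theorem 4 does not cover one-step estimates, which need not be admissible.

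## Appendix. Proofs

The first lemma is a population version of the slope criterion used in the breakdown theory of $L_1$ regression (He *et al.*, 1990; Ellis and Morgenthaler, 1992).

**Lemma 1** *Let $H\in\mathcal V_\epsilon$ and $\theta\ne0$. If $s\theta$ minimizes $L$ for some $s\ge1$, then $\Delta(w,\theta)\ge0$.*

*Proof:* Write $v=\theta'x$. By dominated convergence, the left derivative at $r=1$ of the convex function $r\mapsto L(r\theta)$ is

$$2E_H\,w|v|\,\mathbf 1\{y\operatorname{sgn}v<|v|\}-E_G\,w|v| . \tag{4}$$

It is not positive, because the function is minimized at $s\ge1$. Also $H\ge(1-\epsilon)H_0$ and $P_{H_0}(y\operatorname{sgn}v<|v|\mid x)=F_0(|v|)$ for $v\neq0$. So (4) is at least $-\Delta(w,\theta)$. □

Let $\mathcal P(\Gamma)$ be the set of probability measures on a compact set $\Gamma\subset\mathbb R^p$, with the weak topology.

**Lemma 2** *Let $D$ be continuous on $\mathcal P(\Gamma)\times\Gamma$, and suppose that $\int D(\mu,\theta)\,d\mu(\theta)\le c$ for all $\mu$. Then $\min_\mu\max_\theta D(\mu,\theta)\le c$.*

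*Suppose also that a closed group of orthogonal matrices $O$ preserves $\Gamma$, and that $D(O\mu,O\theta)=D(\mu,\theta)$. Then the same holds with the minimum restricted to invariant $\mu$.*

*Proof:* We use the inequality of Fan (1972). If $K$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $\phi$ is continuous on $K\times K$ and concave in its second argument, then

$$\min_\mu\max_\nu\phi(\mu,\nu)\le\max_\mu\phi(\mu,\mu).$$

Let $K$ be the set of invariant probability measures and $\phi(\mu,\nu)=\int D(\mu,\theta)\,d\nu(\theta)$. If $\mu\in K$ and $\nu$ is the invariant probability on the orbit of $\theta$, then $\phi(\mu,\nu)=D(\mu,\theta)$. This proves the second claim. The first is the case of the trivial group. □

**Proof of Theorem 1:**

Since $w_\mu(x)|\theta'x|\le|\theta|/\lambda$, dominated convergence shows that $\Delta(w_\mu,\theta)$ is continuous on $\mathcal P(\Gamma_\alpha)\times\Gamma_\alpha$. In particular $\mu(G)$ exists.

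Fix $\mu$ and put $S(x)=\int|\theta'x|\,d\mu(\theta)$. Since $w_\mu S\le1$, for every $G$ we have

$$\int E_G\,w_\mu|\theta'x|\,d\mu(\theta)\le1. \tag{5}$$

For fixed $x$, the quantities $|\theta'x|$ and $F_0(|\theta'x|)$ are both increasing functions of $|\theta'x|$. Chebyshev's association inequality gives

$$\int|\theta'x|F_0(|\theta'x|)\,d\mu(\theta)\ge S(x)\int F_0(|\theta'x|)\,d\mu(\theta).$$

Multiply by $w_\mu(x)$, integrate with respect to $G_0$, and use $F_0\le1$. We obtain

$$\int E_{G_0}w_\mu|\theta'x|F_0(|\theta'x|)\,d\mu\ \ge\ \int m\,d\mu-E_{G_0}\frac{\lambda|x|}{S(x)+\lambda|x|}\ \ge\ \frac1{2(1-\alpha)}-\frac{\alpha-\epsilon}4. \tag{6}$$

The last step uses (2) and Jensen's inequality for the convex function $s\mapsto\lambda|x|/(s+\lambda|x|)$. By (5) and (6),

$$\int\Delta(w_\mu,\theta)\,d\mu(\theta)\le1-\frac{1-\epsilon}{1-\alpha}+\frac{\alpha-\epsilon}2\le-\frac{\alpha-\epsilon}2 .$$

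Lemma 2 now shows that, for every distribution $G$,

$$\Delta(w_{\mu(G)},\theta)\le-(\alpha-\epsilon)/2\qquad\text{for all }\theta\in\Gamma_\alpha . \tag{7}$$

Let $H\in\mathcal V_\epsilon$. A nonzero minimizer of $L$ can be written as $s\theta$ with $\theta\in\Gamma_\alpha$ and $s>0$. Lemma 1 and (7) force $s<1$. Hence $B_{T_{\epsilon,\alpha}}(\epsilon)\le B^*(\alpha)$.

As $\alpha\downarrow\epsilon$, the compact sets $\{2(1-\alpha)m\le1\}$ decrease to $\{2(1-\epsilon)m\le1\}$. Therefore $B^*(\alpha)\downarrow B^*(\epsilon)$.

For completeness we recall the proof of the lower bound. Let $\theta\in\Gamma_\epsilon$ and

$$H(dx,dy)=(1-\epsilon)\max\{f_0(y),f_0(y-2\theta'x)\}\,dy\,G_0(dx).$$

This measure has mass $2(1-\epsilon)m(\theta)=1$, and it lies in the neighborhoods of the models with parameters $0$ and $2\theta$. For a regression equivariant $T$, both $\|T(H)\|$ and $\|T(H)-2\theta\|$ are then at most $B_T(\epsilon)$. So $B_T(\epsilon)\ge\|\theta\|$. □

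**Proof of Corollary 1:**

The functions $w_\mu(x)|\theta'x|\mathbf 1\{y\operatorname{sgn}(\theta'x)<|\theta'x|\}$ are uniformly bounded and indexed by the compact metric space $\mathcal P(\Gamma_\alpha)\times\Gamma_\alpha$. At each index they are continuous in $(\mu,\theta)$ for $H_0$-almost all $(x,y)$. By the uniform law of large numbers, the largest difference $\delta_n$ between their means under $H_0$ and under the clean empirical law $H_n$ tends to zero almost surely.

The law of the enlarged sample is at least $(1-\epsilon)H_n$, and (7) holds for its $x$-marginal. So the slope (4) is at least $(\alpha-\epsilon)/2-2\delta_n$ on $\Gamma_\alpha$. Once this is positive, all minimizers lie inside $\Gamma_\alpha$. □

**Proof of Proposition 1:**

For a probability measure $\mu$ on the unit sphere, put

$$N(x)^2=\int(a'x)^2d\mu(a),\qquad w_\mu=(N^2+\lambda|x|^2)^{-1/2},\qquad\lambda=t^4/(4p).$$

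These weights have the required form. Since $w_\mu\int|a'x|\,d\mu\le1$, for $H\in\mathcal V_\epsilon$ we have

$$\frac1t\int\Delta(w_\mu,ta)\,d\mu(a)\le\epsilon-(1-\epsilon)J,\qquad J=E_{G_0}\,w_\mu\int|a'x|\,\big(2\Phi(t|a'x|)-1\big)\,d\mu(a).$$

For $s\ge0$, $2\Phi(s)-1\ge\sqrt{2/\pi}\,(s-s^3/6)$. By the Cauchy–Schwarz inequality,

$$w_\mu N^2\ge N-\sqrt\lambda|x|\ge\int|a'x|\,d\mu-\sqrt\lambda|x|,\qquad w_\mu\int(a'x)^4d\mu\le\Big(\int(a'x)^6d\mu\Big)^{1/2}.$$

Hence

$$J\ge\sqrt{2/\pi}\,\big(t\sqrt{2/\pi}-t^3/2-\sqrt{15}\,t^3/6\big)\ge2t/\pi-t^3>\epsilon/(1-\epsilon).$$

By Lemma 2, a measure $\mu$ minimizing $\max_a\Delta(w_\mu,ta)$ makes this maximum negative. Lemma 1 gives $|T(H)|<t$. □

**Proof of Theorem 2:**

Below, $c_1,c_2,c_3$ are absolute constants.

*Step 1: a preliminary scatter matrix.* We use a projection estimate in the manner of Maronna, Stahel and Yohai (1992). Let $s_G(a)$ be the lower median of $|a'x|$ under $G$, divided by $\Phi^{-1}(3/4)$. Our functionals are defined on the affine invariant set of all $G$ with $\inf_{|a|=1}s_G(a)>0$.

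The symmetric matrices $W$ such that

$$e^{-r}s_G(a)^2\le a'Wa\le e^{r}s_G(a)^2\quad\text{for all }a$$

form a compact convex set of positive definite matrices, nonempty for large $r$. Take the least $r\ge0$ for which it is nonempty, and let $W(G)$ be its unique element of largest determinant. Then $W$ is affine equivariant and $W(N(0,\Sigma))=\Sigma$.

Let $G=(1-\epsilon)N(0,\Sigma)+\epsilon Q$ with $\epsilon\le1/4$. The median of $|a'x|$ lies between its clean quantiles of orders $(1-2\epsilon)/(2-2\epsilon)$ and $1/(2-2\epsilon)$. So $\Sigma$ is feasible with $r=c_1\epsilon$, and therefore so is $W(G)$. In coordinates where $W(G)=I$, this gives

$$\delta:=\|\Sigma^{1/2}-I\|_{\rm op}\le c_2\epsilon. \tag{8}$$

*Step 2: definition of $V$.* In each orbit $\{AG:\ A\text{ nonsingular}\}$ choose one representative $G$ with $W(G)=I$. For a probability measure $\mu$ on the unit sphere and a unit vector $a$, let

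$$M_\mu=\tfrac12\Big(\int aa'\,d\mu(a)+I/p\Big),\qquad h_{\mu,a}(x)=\frac{|a'x|}{(1+x'M_\mu x)^{1/2}},$$

$$D(\mu,a)=E_Gh_{\mu,a}(x)-Eh_{\mu,a}(z),\qquad z\sim N(0,I).$$

Note that $\operatorname{tr}M_\mu=1$. The function $D$ is continuous, because $h_{\mu,a}\le\sqrt{2p}$.

Let $\mu_G$ minimize $\max_aD(\mu,a)$ among the measures invariant under all orthogonal symmetries of $G$. Put

$$V(AG)=A\,(pM_{\mu_G})^{-1}A'.$$

This is well defined. Indeed, a matrix that preserves $G$ preserves $W(G)=I$, so it is orthogonal and preserves $\mu_G$. For $G=N(0,I)$ the only invariant measure is uniform, so $V=I$.

*Step 3: the bias.* Let $H\in\mathcal V_\epsilon$. By equivariance we may assume that $G$ is the chosen representative, so (8) holds. Put $x=\Sigma^{1/2}z$. The function $s\mapsto(1+s^2)^{-1/2}$ is bounded by 1 and 1-Lipschitz, so

$$|h_{\mu,a}(x)-h_{\mu,a}(z)|\le|a'(x-z)|+|a'z|\,|M_\mu^{1/2}(x-z)| .$$

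Since $E|M_\mu^{1/2}(x-z)|^2\le\delta^2\operatorname{tr}M_\mu=\delta^2$, we get

$$|E_{G_0}h_{\mu,a}-Eh_{\mu,a}(z)|\le2\delta. \tag{9}$$

Moreover $\int h_{\mu,a}\,d\mu(a)\le\sqrt2$ everywhere. Thus $\int D(\mu,a)\,d\mu(a)\le2\delta+\sqrt2\,\epsilon$ for all $\mu$. Write $h_a=h_{\mu_G,a}=w(x;G)|a'x|$. Lemma 2 and (9) give

$$E_Gh_a\le E_{G_0}h_a+4\delta+\sqrt2\,\epsilon\qquad\text{for all unit vectors }a .$$

Suppose that $T(H)=ta$ with $t>0$. Lemma 1 yields

$$(1-\epsilon)\,E_{G_0}\,h_a(x)\big(2F_0(t|a'x|)-1\big)\le\epsilon E_{G_0}h_a+4\delta+\sqrt2\,\epsilon\le c_3\epsilon. \tag{10}$$

Take $\epsilon_0\le1/4$ so small that $\delta\le1/2$. Let $s=(a'\Sigma a)^{1/2}\ge1/2$, so that the bias is $b=ts$. Under $G_0$, we have $P(|a'x|\ge s/2)>0.617$, and Markov's inequality gives $P(x'M_{\mu_G}x>8)\le9/32$. So with probability at least $1/3$, both $h_a\ge1/12$ and $t|a'x|\ge b/2$.

Now (10) gives $2F_0(b/2)-1\le48c_3\epsilon$. Since $F_0$ is concave on $[0,\infty)$, it follows that $F_0(b)\le1/2+48c_3\epsilon$. Take $C=48c_3$ and decrease $\epsilon_0$ so that $C\epsilon_0<1/2$. □

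**Proof of Theorem 3:**

Let $0<t<B_A(\epsilon)$. Choose $s\in(1-\epsilon,1)$ such that

$$2s^2\,E\,|Z|F_0(t|Z|)<E|Z| . \tag{11}$$

Take $\Sigma=\operatorname{diag}(s^2,1,\dots,1)$. If $g$ is the $N(0,I)$ density, then $G_0$ has density $g(x)k(x_1)/s$, where $k(v)=\exp\{-v^2(s^{-2}-1)/2\}\le1$.

Let $\mathcal S=\{x:\ \big||x|/\sqrt p-1\big|\le p^{-1/4}\}$, whose $N(0,I)$ probability tends to one. Since $(1-\epsilon)/s<1$, for large $p$ there is $c_p>0$ such that

$$\Big[\frac{1-\epsilon}s\big(1+2\cdot\mathbf 1\{x\notin\mathcal S\}\big)+c_p\Big]g(x)$$

is the density of a probability $G$. This $G$ is spherical and $G\ge(1-\epsilon)G_0$. Form $H\in\mathcal V_\epsilon$ by giving the excess mass $G-(1-\epsilon)G_0$ the responses $y=tx_1/s$.

By invariance, $w(\cdot\,;G)$ is radial. So $L$ is unchanged when $(\theta_2,\dots,\theta_p)$ changes sign. By convexity, if $\theta$ is a minimizer then so is $\theta_1e_1$, where $e_1$ is the first coordinate vector. For $\theta_1<t/s$, the derivative of $\theta_1\mapsto L(\theta_1e_1)$ is at most

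$$2(1-\epsilon)E_{G_0}\,w|x_1|F_0(t|x_1|/s)-E_G\,w|x_1| . \tag{12}$$

We integrate (12) over spheres centered at the origin. A sphere outside $\mathcal S$ with $w>0$ contributes a negative amount, because there the density of $G$ exceeds twice that of $(1-\epsilon)G_0$. For a sphere of radius $r$ inside $\mathcal S$, it suffices that

$$2E_r\,|x_1|\,k(x_1)F_0(t|x_1|/s)<E_r|x_1|,$$

where $E_r$ is the uniform average over that sphere. As $p\to\infty$, the law of $x_1$ tends to $N(0,1)$ with bounded second moments, uniformly over these radii. The two sides therefore converge uniformly to the two sides of (11).

So (12) is negative for large $p$. Every minimizer then has $\theta_1\ge t/s$, and $\|T_p(H)\|\ge s\theta_1\ge t$. □

Two lemmas are needed for Theorem 4. First observe that

$$d(c,s)=\int_0^{|s|}[f_0(c-r)-f_0(c+r)]\,dr .$$

So $d(c,s)$ increases strictly with $|s|$. The integrand is nondecreasing for $r\le c$. We shall use

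$$d(c,s)\le2f_0(0)\,c,\qquad d(c,K_2)\ge(K_2/K_1)\,d(c,K_1)\quad\text{for }0<K_1\le K_2\le c. \tag{13}$$

**Lemma 3** *Assume $E_{G_0}xx'=I$. Let $0<\gamma<1$, $K_1>0$, $c_0=\gamma/(2f_0(0))$ and $K_2=\max(K_1/\gamma^2,c_0)$. Let $\theta\in\mathbb R^p$, and let $\mathcal X$ be a set with $G_0(\mathcal X)\ge1-\gamma$ on which $|\theta'x|\le K_1$. Let $\Lambda$ be a finite measure on $\mathbb R^p$ with*

$$2f_0(0)|\theta|\sqrt\gamma+(1+\gamma)\Lambda(\mathbb R^p)<\epsilon/(1-\epsilon). \tag{14}$$

*Then there is $H\in\mathcal V_\epsilon$, with absolutely continuous conditional laws of $y$, that has the following property. Let $\beta\ne\theta$, and let $\ell$ be a score whose law under $\Lambda$ is absolutely continuous with respect to its law under $G_0$. If*

$$E_{G_0}\big[(d(c,\theta'x)+\gamma)\,\mathbf 1\{x\in\mathcal X,\ \ell\in\mathcal C\}\big]\le\Lambda\big(\ell\in\mathcal C,\ |(\theta-\beta)'x|\ge2K_2\big) \tag{15}$$

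*for all $c>0$ and all Borel sets $\mathcal C$, then $\theta$ dominates $\beta$ under $H$.*

*Moreover, $H$ is invariant under every orthogonal transformation of $x$ that preserves $G_0$, $\theta$, $\mathcal X$ and $\Lambda$.*

*Proof:* Let $H=(1-\epsilon)(H_0+H_1+H_2+H_3)$, with the following components.

- $H_1$ has density $\mathbf 1\{x\notin\mathcal X\}\,[f_0((|y-\theta'x|-|\theta'x|)_+)-f_0(y)]\ge0$ with respect to $dy\,G_0(dx)$. Its mass is $2f_0(0)E_{G_0}|\theta'x|\mathbf 1\{x\notin\mathcal X\}\le2f_0(0)|\theta|\sqrt\gamma$.
- $H_2$ is the image of $\Lambda\otimes\nu$ under $(x,r)\mapsto(x,\theta'x+r)$, where $\nu$ is the sum of the uniform law on $[-c_0,c_0]$ and $\gamma F_0$.
- $H_3$ is the central model with parameter $\theta$, multiplied by the constant $\zeta$ that makes $H$ a probability. By (14), $\zeta>0$.

The claims on absolute continuity and invariance are clear.

Fix $c$ and $\mathcal C$. Define the *gain* of a measure as its mass on $\{|y-\theta'x|\le c,\ \ell\in\mathcal C\}$ minus its mass on $\{|y-\beta'x|\le c,\ \ell\in\mathcal C\}$.

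For $x\notin\mathcal X$, the density of $H_0+H_1$ in $y$ is symmetric and unimodal about $\theta'x$. That part therefore has nonnegative gain. The part of $H_0$ on $\mathcal X$ has gain at least

$$-E_{G_0}\big[d(c,\theta'x)\,\mathbf 1\{x\in\mathcal X,\ \ell\in\mathcal C\}\big]. \tag{16}$$

Since $\nu$ is symmetric and unimodal, $\nu[-c,c]-\nu[s-c,s+c]\ge0$ for every $s$. If $|s|\ge2K_2$, this difference is at least

$$j(c)=\begin{cases}\min(1,c/c_0),&c\le K_2,\\ d(c,K_1)/\gamma,&c>K_2 .\end{cases}$$

The first line comes from the uniform part of $\nu$. The second comes from $\gamma F_0$ and (13).

On $\mathcal X$ we have $j(c)\,(d(c,\theta'x)+\gamma)\ge d(c,\theta'x)$. Indeed, $j(c)=1$ for $c_0\le c\le K_2$. Otherwise $\gamma j(c)$ equals $2f_0(0)c$ or $d(c,K_1)$, and both are at least $d(c,\theta'x)$. By (15), the gain of $H_2$ therefore compensates (16).

It follows that the gain of $H$ is at least that of $(1-\epsilon)H_3$, namely

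$$(1-\epsilon)\,\zeta\,E_{G_0}\big[d(c,(\theta-\beta)'x)\,\mathbf 1\{\ell\in\mathcal C\}\big].$$

The laws of $\ell$ under $H$ and $G_0$ are equivalent. Hence the difference of the two conditional distribution functions at $c$ is almost surely at least a positive function of $\ell$ times $E_{G_0}[d(c,(\theta-\beta)'x)\mid\ell]$. By continuity in $c$, this holds for all $c$ simultaneously. The lower bound is positive, because $(\theta-\beta)'x\ne0$ almost surely under $G_0$. □

**Lemma 4** *Under Assumption 2(b), for each $t>0$ there are points $z_p\in\mathbb R^p$ and probabilities $P_p$ on $\mathbb R^p$ such that:*

*(i) $\ell$ has the same law under $P_p$ as under $G_0$;*

*(ii) $|z_p|^2/p\to1$ and $E_{P_p}|x-z_p|^2=o(p)$;*

*(iii) with $\theta=tz_p/\sqrt p$, $\ \sup_c\big|E_{G_0}[d(c,\theta'x)\mid\ell]-E\,d(c,tZ)\big|\to0$ in probability.*

*Proof:* We first couple $x\sim G_0$ with a vector $\tilde x\sim G_0$ that is independent of $\ell(x)$ and satisfies $E|x-\tilde x|^2=o(p)$.

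If $\ell$ is symmetric, let $\tilde x$ be an independent copy of $x$, rearranged to have the same ranks as $x$. The ranks of $x$ are uniform and independent of its order statistics. So $\tilde x\sim G_0$, and $\tilde x$ is independent of $\ell(x)$. Also, $|x-\tilde x|^2/p$ is the squared quadratic Wasserstein distance between two empirical measures drawn from one law with finite variance. Its mean tends to zero.

If $\ell$ takes $e^{o(p)}$ values, we use the inequality of Marton (1986; see Boucheron, Lugosi and Massart, 2013, Chapter 8). It states that any law $P$ can be coupled with the product law $G_0$ so that the expected number of unequal coordinates is at most $(p\,\mathrm{KL}(P\,\|\,G_0)/2)^{1/2}$. Apply this to each conditional law of $x$ given $\ell$. The average divergence is the entropy of $\ell$, which is $o(p)$. So the expected number of unequal coordinates is $o(p)$. For any $R>0$,

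$$(x_i-\tilde x_i)^2\le4R^2\mathbf 1\{x_i\ne\tilde x_i\}+4x_i^2\mathbf 1\{|x_i|>R\}+4\tilde x_i^2\mathbf 1\{|\tilde x_i|>R\}.$$

Summing, and letting $p$ and then $R$ tend to infinity, gives $E|x-\tilde x|^2=o(p)$.

Next we use the two-copy argument of Diaconis and Freedman (1984), conditionally on $\ell$. Let $(x^1,\tilde x^1)$ and $(x^2,\tilde x^2)$ be conditionally independent copies of $(x,\tilde x)$ given $\ell$. Then $\tilde x^1$ and $\tilde x^2$ are independent, and so $(x^1)'x^2/p\to0$ in probability. Also $|x^k|^2/p\to1$ and $\max_i|x_i^k|/\sqrt p\to0$ in probability, for $k=1,2$.

Let $z\sim G_0$ be independent of all these vectors. By Lindeberg's theorem, $(z'x^1,z'x^2)/\sqrt p$ converges in law to $N(0,I_2)$. So for bounded continuous $\phi$ with $E\phi(Z)=0$,

$$E\big(E[\phi(z'x/\sqrt p)\mid\ell,z]\big)^2=E\,\phi(z'x^1/\sqrt p)\,\phi(z'x^2/\sqrt p)\to0 .$$

Therefore the conditional distribution function of $|u-tz'x/\sqrt p|$ given $(\ell,z)$ converges in probability, at each point, to that of $|u-tZ|$. The limit is continuous, so the convergence is uniform in $c$.

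Finally, let $P^z$ be the law of $x$ given $\tilde x=z$. By independence, (i) holds for $P^z$ for almost every $z$. Consider the three functions of $z$ given by $\big||z|^2/p-1\big|$, by $E_{P^z}|x-z|^2/p$, and by the mean over $\ell$ of the supremum in (iii). Each tends to zero in $G_0$-probability. Choose points $z_p$ satisfying (i) along which all three tend to zero, and put $P_p=P^{z_p}$. □

**Proof of Theorem 4:**

Fix $0<b<t<B_R(\epsilon)$. For $\gamma\in(0,1)$ put

$$\Lambda_0=\frac{\tau(t)+2\gamma}{(1-\gamma)^2},\qquad R=2/\sqrt\gamma,\qquad K_1=tR .$$

Since $\tau(t)<\epsilon/(1-\epsilon)$, we can fix $\gamma$ so small that (14) holds whenever $|\theta|\le2t$ and $\Lambda$ has mass $\Lambda_0$. These constants, and $K_2$, do not depend on $p$.

We verify the remaining hypotheses of Lemma 3 for large $p$ and all $|\beta|\le b$. Every such $\beta$ is then dominated, so $|T_p(H)|>b$. This proves the lower bound.

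*Case (a).* Write $x=(x_1,x_\perp)$, and take

$$\theta=te_1,\qquad\mathcal X=\big\{|x_1|\le R,\ \big||x_\perp|^2-p\big|\le R\sqrt p\big\}.$$

Chebyshev's inequality gives $G_0(\mathcal X)\ge1-\gamma$. Let $K_3=(2K_2+bR)/(t-b)$, and let $\Lambda$ be $\Lambda_0$ times the law of $(K_3,x_\perp)$, with $x_\perp\sim N(0,I_{p-1})$.

The distribution $H$ of Lemma 3 is invariant under orthogonal transformations of $x_\perp$. By equivariance of $V$, the score $\ell$ is a positive multiple of $|x_\perp|^2+\kappa x_1^2$, with $0<\kappa=o(\sqrt p)$. We may take the multiple to be one.

Let $q$ be the $\chi^2_{p-1}$ density. Since $(\log q)'(l)=(p-3)/(2l)-1/2$, we have $q(l_1)/q(l_2)\to1$ uniformly over

$$|l_1-p|\le R\sqrt p,\qquad|l_1-l_2|\le\kappa\max(R^2,K_3^2).$$

Regard both sides of (15) as measures in $\mathcal C$. The left one is concentrated on levels $l=p+O(\sqrt p)$. Conditioning on $x_1$ shows that, for large $p$, its density is at most

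$$(\tau(t)+\gamma)\,q(l-\kappa K_3^2)/(1-\gamma).$$

At these levels, under $\Lambda$, the vector $x_\perp$ is conditionally uniform on a sphere of squared radius at most $2(p-1)$. So $|\beta_\perp'x_\perp|\le bR$ with conditional probability at least $1-\gamma$. On that event,

$$(\theta-\beta)'x\ge(t-b)K_3-bR=2K_2 .$$

The right side of (15) thus has density at least $(1-\gamma)\Lambda_0\,q(l-\kappa K_3^2)$ at these levels, and (15) follows. The absolute continuity condition holds because $\ell$ has a density under $\Lambda$, and a positive density on $(0,\infty)$ under $G_0$.

*Case (b).* Take $z_p$, $P_p$ and $\theta$ from Lemma 4, and let $\Lambda=\Lambda_0P_p$. Let $\mathcal N$ be the ball with center $z_p$ and radius $\sqrt p\,(t-b)/(2t+2b)$. Uniformly over $x\in\mathcal N$ and $|\beta|\le b$,

$$(\theta-\beta)'x\ge\sqrt p\,\big[(t-b)/2+o(1)\big],$$

which exceeds $2K_2$ for large $p$.

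Call a value of $\ell$ *good* if

$$P_p(\mathcal N\mid\ell)\ge1-\gamma\qquad\text{and}\qquad\sup_cE_{G_0}[d(c,\theta'x)\mid\ell]\le\tau(t)+\gamma .$$

By Lemma 4, $\ell$ is good with probability tending to one. Hence $\mathcal X=\{|\theta'x|\le K_1,\ \ell\text{ good}\}$ has $G_0$-probability at least $1-\gamma$ for large $p$.

The left side of (15) is at most $(\tau(t)+2\gamma)\,G_0(\ell\in\mathcal C,\ \ell\text{ good})$. By Lemma 4(i), the right side is at least $(1-\gamma)\Lambda_0\,G_0(\ell\in\mathcal C,\ \ell\text{ good})$. So (15) holds. The absolute continuity condition also follows from Lemma 4(i).

*Sharpness.* Let $G_0=N(0,I)$, and let $c$ attain the maximum defining $\tau(B_R(\epsilon))$. Consider the estimate that minimizes the quantile of order $q_0=(1-\epsilon)P(|u|\le c)$ of the absolute residuals. It is $\ell$-admissible for every $\ell$.

Under any $H\in\mathcal V_\epsilon$, this quantile is at most $c$ at $\theta=0$. If $|\theta|>B_R(\epsilon)$, then

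$$P_H(|y-\theta'x|\le c)\le q_0-(1-\epsilon)\,E\,d(c,|\theta|Z)+\epsilon<q_0,$$

so the quantile at $\theta$ exceeds $c$. The maxbias is therefore at most $B_R(\epsilon)$. □
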